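\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,dsfont,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\1}{\mathds{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ox}{\otimes}
\newcommand{\Ncp}{N_{\mathrm{copy}}}
\newcommand{\Ccp}{\dot C_{\mathrm{copy}}}

\begin{document}

\title{Deterministic Identification over Quantum Channels from Copies of the Output State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decoders for deterministic identification (DI) over classical-quantum channels are built from a description of the output state that the receiver is looking for. We ask how many messages can be identified if he holds only $k$ copies of that state. We determine the optimal message length at block length $n$ up to $O(n\log\log n)$, with a strong converse, for every channel with finite-dimensional output whose non-zero output eigenvalues are bounded away from zero, provided that $k$ is at least the rank of every singular output. The answer is given by a covering number which resolves the states at scale $(n\min\{k,n\})^{-1/4}$ and their supports at scale $n^{-1/2}$. Within this class, $n^\kappa$ copies ($0\leq\kappa\leq1$) give a linearithmic capacity of $\frac{1+\kappa}{4}$ times the lower Minkowski dimension for outputs of full rank, and of $\frac12$ times that dimension for pure outputs. If also the varentropy is bounded away from zero, the formula for bounded $k$ is the exact capacity of the entropy typical decoder. Finally we solve a channel outside the class, the noiseless $D$-level channel with arbitrary mixed product inputs. For $D-1\leq k\leq n^{o(1)}$ its capacity is $(D^2-1)/3$, plus $1/12$ if $3$ divides $D$, and it is attained by states of rank about $2D/3$.
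\end{abstract}

\section{Introduction}
In Shannon's transmission problem \cite{Shannon} the receiver has to find out which message was sent, and $n$ uses of a classical or quantum channel carry a number of bits proportional to $n$ \cite{Holevo,SW}. In \emph{identification} he only has to decide whether the message was a particular one. With a randomized encoder, the message length $\log N$ can then be exponential in $n$ \cite{AD,Loeber}. Deterministic identification (DI) forbids the randomness, and for continuous input alphabets it typically leads to the \emph{linearithmic} scaling $\log N\sim Rn\log n$ \cite{SPBD,CDBW:classical}.

Let $W:\cX\to\cS(B)$ be a classical-quantum (cq) channel with $2\leq D=|B|<\infty$, and write $W_u=W_{x_1}\ox\cdots\ox W_{x_n}$ for a word $u=x_1\ldots x_n$. A DI code consists of words $u_j$ and effects $E_j$ with $\Tr W_{u_j}E_j\geq1-\lambda_1$ and $\Tr W_{u_l}E_j\leq\lambda_2$ for $l\neq j$. Colomer, Deppe, Boche and Winter \cite{CDBW:quantum} take for $E_j$ the \emph{entropy typical projector} $\Pi^w_{u_j}$, the spectral projector of $-\log W_{u_j}$ for the eigenvalues within $w\sqrt n$ of the entropy $S(W_{u_j})$. Their analysis rests on the following statement.

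\begin{lemma}[Colomer \emph{et al.} \cite{CDBW:quantum}]\label{lemma:qHTL}
Let $0<w\leq\sqrt n\log D$ and $\zeta=2^{1-w^2/(6\log\max\{D,3\})^2}$. Then $\Tr W_u\Pi_u^w\geq1-\zeta$, and $1-\frac12\|W_u-W_{u'}\|_1\leq\varepsilon$ implies
\[
\Tr W_{u'}\Pi^w_u\leq\zeta+2\varepsilon\left(1+2^{2w\sqrt n+S(W_u)-S(W_{u'})}\right).
\]
\end{lemma}

Together with the converse in \cite{CDBW:classical}, this places the linearithmic DI capacity in the interval
\begin{equation}\label{eq:known}
\tfrac14d\leq\dot C_{\mathrm{DI}}(W)\leq\tfrac12d,
\end{equation}
where $d$ is the lower Minkowski dimension of $\{\sqrt{W_x}:x\in\cX\}$. For pure outputs they reach $\frac12d$ with the effects $E_j=W_{u_j}$. More recently, multi-layer codes \cite{galaxy} have been refined to attain the upper bound for the Gaussian channel \cite{CDBW:Gauss} and for the Bernoulli and related one-dimensional classical channels \cite{CDBW:Bernoulli}.

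The pure-state code has a property that goes beyond its rate. Its acceptance probability is the overlap $\Tr W_{u_l}W_{u_j}$, which swap tests can measure. The receiver therefore does not have to know $j$ at all: a few specimens of $W_{u_j}$, kept for instance from earlier transmissions, will do. The typical projector is also a function of the output state alone, but it is not clear how to apply it without a description of that state. This suggests the following task.

\begin{definition}\label{def:code}
An $(n,k,N,\lambda_1,\lambda_2)$-\emph{copy code} for $W$ consists of words $u_1,\ldots,u_N\in\cX^n$ and a single effect $0\leq E\leq\1$ on $(B^n)^{\ox(k+1)}$ such that, for all $l\neq j$,
\begin{align*}
\Tr\left(W_{u_j}\ox W_{u_j}^{\ox k}\right)E&\geq1-\lambda_1,\\
\Tr\left(W_{u_l}\ox W_{u_j}^{\ox k}\right)E&\leq\lambda_2.
\end{align*}
We write $\Ncp(n,k,\lambda_1,\lambda_2)$ for the largest possible $N$.
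\end{definition}

The first factor is the received state, and the other $k\geq1$ factors are the \emph{reference}. The receiver knows the code book and may perform any joint measurement. Every copy code yields a DI code, since a receiver who knows $j$ can prepare the reference himself. Throughout, $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$. For a given sequence $k=k_n$ we define
\[
\Ccp(W):=\inf_{\lambda_1,\lambda_2}\liminf_{n\to\infty}\frac{\log\Ncp(n,k_n,\lambda_1,\lambda_2)}{n\log n}.
\]

Let $P_x$ be the support projector of $W_x$. We call $W$ \emph{gapped} if $W_x\geq\gamma P_x$ for some $\gamma>0$ and all $x$. This includes every compact family of states of constant rank, however irregular. Let $r(W)$ be the largest rank below $D$ of an output, with $r(W)=1$ if there is none. Finally, let $\Gamma(\epsilon,\delta)$ be the least number of \emph{cells} in a partition of $\cX$ such that, within each cell,
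\[
|W_x-W_{x'}|_2\leq\epsilon\quad\text{and}\quad|P_x-P_{x'}|_2\leq\delta
\]
in Hilbert--Schmidt norm. For gapped channels and $r(W)\leq k\leq n$ we prove in Section \ref{sec:main} that
\begin{equation}\label{eq:main}
\log\Ncp=n\log\Gamma\!\left((nk)^{-\frac14},n^{-\frac12}\right)+O(n\log\log n).
\end{equation}
Thus, with $k=n^\kappa$, a parameter that moves the support contributes $\frac12$ to the capacity, and one that moves the state inside its support contributes $\frac{1+\kappa}4$. Every prefactor in the interval of Eq.~\eqref{eq:known} is an exact capacity for some $\kappa$. For gapped channels with varentropy bounded away from zero, we also show that the case $\kappa=0$ gives exactly the rate of the decoder of \cite{CDBW:quantum}.

States of higher rank have more parameters, but a smaller share of them moves the support. In Section \ref{sec:example} we let the sender choose among all states. For $D-1\leq k\leq n^{o(1)}$ the best compromise gives a new prefactor, $\frac13$, with a small correction when $3$ divides $D$.

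Measurements specified by copies of a state are known as programmable detectors \cite{FDF}, and their classical relatives are tests with training data \cite{Gutman}. For $k=1$, Definition \ref{def:code} is fingerprinting \cite{BCWW} with product states from a prescribed set. Our converse for gapped channels descends from the square-root lower bound for classical fingerprints \cite{NS,BK}, from its version for information cost \cite{CSWY}, and from its extension to one classical and one quantum message \cite{GRW,KP,BGK}. The layers in our codes adapt the idea of \cite{galaxy,CDBW:Gauss,CDBW:Bernoulli}, where the receiver knows the word to be tested. The tools are developed in Section \ref{sec:lemmas}, and Section \ref{sec:conclusions} discusses what remains open.

\section{Preliminaries}\label{sec:preliminaries}
Logarithms $\log$ are binary, and $L:=\log n$. Relative entropies $S(\cdot\|\cdot)$ and the other information quantities are in nats, except when they accompany typical projectors. Implied constants may depend on $D,\gamma,\lambda_1,\lambda_2$, but not on $n$ or $k$, and $n$ is taken sufficiently large.

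We identify the Hermitian operators on $B$ with $\mathbb R^{D^2}$ by an orthonormal basis. Subdividing cells gives, for $t\geq1$,
\begin{equation}\label{eq:doubling}
\log\Gamma(\epsilon/t,\delta/t)=\log\Gamma(\epsilon,\delta)+O(1+\log t).
\end{equation}
A scalar function that is Lipschitz on the spectra involved is Lipschitz in $|\cdot|_2$ with the same constant. Hence, for a gapped channel, $P_x$ and $\sqrt{W_x}$ are Lipschitz functions of $W_x$. As also $|W_x-W_{x'}|_2\leq2|\sqrt{W_x}-\sqrt{W_{x'}}|_2$, the dimension in Eq.~\eqref{eq:known} is then
\begin{equation}\label{eq:dim}
d=\liminf_{\epsilon\to0}\frac{\log\Gamma(\epsilon,\infty)}{-\log\epsilon}
=\liminf_{\epsilon\to0}\frac{\log\Gamma(\epsilon,\epsilon)}{-\log\epsilon}.
\end{equation}

We use standard entropy inequalities \cite{Wilde}, the bounds
\begin{equation}\label{eq:pinsker}
\tfrac12\|\rho-\sigma\|_1^2\leq S(\rho\|\sigma)\leq\Tr(\rho-\sigma)^2\sigma^{-1}
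\end{equation}
for $\rho$ supported in the support of $\sigma$, and the gentle measurement lemma for a projector $P$:
\begin{equation}\label{eq:gentle}
\frac12\left\|\rho-\frac{P\rho P}{\Tr\rho P}\right\|_1\leq\sqrt{1-\Tr\rho P}.
\end{equation}

A state $\omega>0$ defines an inner product on Hermitian operators,
\[
\langle X,Y\rangle_\omega:=\Tr X\omega^{-1/2}Y\omega^{-1/2},
\]
whose norm $\|\cdot\|_\omega$ gives one of the quantum $\chi^2$-divergences of \cite{Temme}. It is multiplicative on tensor products, and $\langle X,\omega\rangle_\omega=\Tr X$. H\"older's inequality and the operator monotonicity of the square root show that
\begin{equation}\label{eq:chi}
\|X\|_1\leq\|X\|_\omega,\qquad
\|X\|^2_{\omega'}\leq2\|X\|^2_\omega\ \text{ if }\omega'\geq\tfrac12\omega.
\end{equation}

\section{State Comparison Lemmas}\label{sec:lemmas}
Our first lemma says that $r$ copies of a state of rank $r$ suffice to test for its support without false alarms. The measurement is the antisymmetrization familiar from rank testing \cite{OW}. For $r=1$ it is the swap test.

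\begin{lemma}\label{lemma:support}
Let $\rho$ have rank $r$ and support projector $P$, and let $\Lambda$ be the product of its non-zero eigenvalues. Let $A_s$ project onto the antisymmetric subspace of $B^{\ox s}$. Then, for every state $\sigma$,
\[
\Tr\left(\sigma\ox\rho^{\ox r}\right)A_{r+1}=\frac{\Lambda}{r+1}\Tr\sigma(\1-P).
\]
\end{lemma}
\begin{proof}
We have $A_r\rho^{\ox r}=\Lambda\Omega$, where $\Omega$ is the unique antisymmetric state of $r$ particles in the support of $\rho$. Its one-particle marginals are $P/r$. If $F_{0i}$ swaps $\sigma$ with the $i$-th copy of $\rho$, then $A_{r+1}=\frac1{r+1}(\1-\sum_iF_{0i})(\1\ox A_r)$. The claim follows from $\Tr F_{0i}(\sigma\ox\Omega)=\frac1r\Tr\sigma P$.
\end{proof}

The other two lemmas limit what any comparison can do. We say that pairs of states $(\sigma_j,\rho_j)$, $j\in[M]$, can be \emph{matched with advantage} $g>0$ if there are an effect $E$ and a number $\lambda\geq0$ such that, for all $l\neq j$,
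\[
\Tr(\sigma_j\ox\rho_j)E\geq\lambda+g,\qquad\Tr(\sigma_l\ox\rho_j)E\leq\lambda.
\]
Averaging over any distribution $\mu$ on $[M]$ then gives
\begin{multline}\label{eq:average}
g\leq\max_j\mu_j\\
+\frac12\Big\|\sum_j\mu_j\,\sigma_j\ox\rho_j-\sum_{l,j}\mu_l\mu_j\,\sigma_l\ox\rho_j\Big\|_1,
\end{multline}
because the terms with $l=j$ in the double sum have total weight at most $\max_j\mu_j$. Both proofs consist in finding a well spread $\mu$ under which the two systems are almost independent.

\begin{lemma}\label{lemma:hybrid}
Let $\sigma_j=\sum_yp_j(y)\tau_y$ for finitely many fixed states $\tau_y$. Suppose that $S(p_j\|p)\leq a$ and $S(\rho_j\|\rho)\leq b$ for all $j$, for some distribution $p$, state $\rho$ and $a,b>0$. If the $M$ pairs $(\sigma_j,\rho_j)$ can be matched with advantage $g$, then
\[
\ln M\leq2ab/g^2+2/g.
\]
\end{lemma}

This is a relative entropy form of the bounds in \cite{GRW,KP,BGK}. We give a short variational proof, in the spirit of correlation rounding \cite{RT}.

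\begin{proof}
For $J\sim\mu$ let $R$ be a system in the state $\rho_J$. Put $\beta=2a/g^2$ and
\[
\Phi(\mu)=H(J)-\beta I(J:R).
\]
Let $\mu$ maximize $\Phi$, with value $\Phi^*$. Since always $I(J:R)\leq b$, the uniform distribution shows that $\Phi^*\geq\ln M-\beta b$.

Let $Z$ be any classical variable generated from $J$, and $\mu^z$ the law of $J$ given $Z=z$. Then $I(J:R|Z)=I(J:R)-I(Z:R)$, so
\begin{equation}\label{eq:chain}
\EE\,\Phi(\mu^Z)=\Phi^*-I(J:Z)+\beta I(Z:R).
\end{equation}
First draw $Z$ from $p_J$. The left side is at most $\Phi^*$ and $I(J:Z)\leq a$, hence $I(Z:R)\leq g^2/2$. By Eq.~\eqref{eq:pinsker}, the state of $ZR$ is within trace distance $g/2$ of the product of its marginals. This remains true after preparing $\tau_Z$ from $Z$. So Eq.~\eqref{eq:average} yields an index $j_0$ with $\mu_{j_0}\geq g/2$.

Now let $Z$ be the indicator of $J=j_0$. As $\Phi$ vanishes on point masses, the left side of Eq.~\eqref{eq:chain} is at most $(1-\mu_{j_0})\Phi^*$. The right side is at least $\Phi^*-\ln2$. Therefore $\Phi^*\leq2/g$.
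\end{proof}

Near the boundary of the state space, writing the received states as mixtures of fixed states can force $a$ to be too large. The next lemma needs no such representation, at the price of a worse dependence on $k$. Its proof combines a subgaussian choice of $\mu$ with the $\chi^2$ method for mixtures \cite{IS}.

\begin{lemma}\label{lemma:quantum}
Let $\omega_1,\ldots,\omega_n>0$ be states, let $a>0$, and let $\rho_j=\bigotimes_i\rho_{ji}$, $j\in[M]$, be product states with
\[
\rho_{ji}\geq\tfrac12\omega_i,\qquad\sum_{i=1}^n\|\rho_{ji}-\omega_i\|^2_{\omega_i}\leq a.
\]
If the pairs $(\rho_j,\rho_j^{\ox k})$ can be matched with advantage $g$, then
\[
\ln M\leq288(k+1)^2a^2/g^2+\ln(2/g).
\]
\end{lemma}
\begin{proof}
Consider the vectors $v_j=(\rho_{ji}-\omega_i)_i$ in the Euclidean space with $\|X\|^2=\sum_i\|X_i\|_{\omega_i}^2$. Put $\beta=72(k+1)^2a/g^2$, let $c$ maximize $Z(c)=\sum_je^{-\beta\|v_j-c\|^2}$, and define
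\[
\Delta_j=v_j-c,\qquad\mu_j=e^{-\beta\|\Delta_j\|^2}/Z(c).
\]
Stationarity means $c=\sum_j\mu_jv_j$. Hence $\|\Delta_j\|^2\leq4a$ and $\mu_j\leq e^{4\beta a}/M$. Completing the square and using maximality, we find for every vector $h$ that
\begin{equation}\label{eq:subgauss}
\sum_j\mu_je^{\langle h,\Delta_j\rangle}
=e^{\frac{\|h\|^2}{4\beta}}\,\frac{Z\big(c+\frac{h}{2\beta}\big)}{Z(c)}\leq e^{\frac{\|h\|^2}{4\beta}}.
\end{equation}

Let $\bar\rho_i=\sum_j\mu_j\rho_{ji}\geq\frac12\omega_i$, so that $\Delta_{ji}=\rho_{ji}-\bar\rho_i$. Write $\bar\rho=\bigotimes_i\bar\rho_i$ and $\Omega_s=\sum_j\mu_j\rho_j^{\ox s}$ for $s\leq k+1$. Since
$0\leq\langle\rho_{ji},\rho_{li}\rangle_{\bar\rho_i}=1+\langle\Delta_{ji},\Delta_{li}\rangle_{\bar\rho_i}$, we have
\begin{align*}
1+\|\Omega_s-\bar\rho^{\ox s}\|^2_{\bar\rho^{\ox s}}
&=\sum_{j,l}\mu_j\mu_l\prod_i\langle\rho_{ji},\rho_{li}\rangle_{\bar\rho_i}^s\\
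&\leq\sum_{j,l}\mu_j\mu_l\,e^{s\sum_i\langle\Delta_{ji},\Delta_{li}\rangle_{\bar\rho_i}}.
\end{align*}
For fixed $l$ the exponent is a linear functional of $\Delta_j$, of norm at most $2s\|\Delta_l\|\leq4s\sqrt a$ by Eq.~\eqref{eq:chi}. By Eq.~\eqref{eq:subgauss}, the sum is at most $e^{4s^2a/\beta}\leq e^{g^2/18}\leq1+g^2/9$. Thus $\|\Omega_s-\bar\rho^{\ox s}\|_1\leq g/3$. Using this for $s=1,k,k+1$ gives $\frac12\|\Omega_{k+1}-\Omega_1\ox\Omega_k\|_1\leq g/2$. Now Eq.~\eqref{eq:average} implies $g/2\leq e^{4\beta a}/M$, which is the claim.
\end{proof}

\section{Identification from copies\\via gapped channels}\label{sec:main}
Write $\epsilon_{n,k}=(n\min\{k,n\})^{-1/4}$ and $\Gamma_{n,k}=\Gamma(\epsilon_{n,k},n^{-1/2})$. We begin with the code construction. Its decoder first compares supports. It then learns from the reference as much about the word as $k$ copies allow, and compares the remainder by an inner product.

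\begin{theorem}\label{thm:construction}
Let $W$ be gapped and $k\geq r(W)$. There are copy codes with both errors $O(1/\log n)$ and
\[
\log N\geq n\log\Gamma_{n,k}-O(n\log\log n).
\]
\end{theorem}
\begin{proof}
By discarding copies we may assume $k\leq n$.

\emph{Scales.} Put $\eta=L^3/\sqrt n$, $s_*=\min\{4,L/\sqrt k\}$ and $T=\lceil\log L\rceil+1$. Define $s_0=4$ and
\[
s_{t}=\max\{\sqrt{\eta s_{t-1}},s_*\}\ \ (0<t<T),\quad s_T=\sqrt{\eta s_{T-1}}.
\]
For all $t<T$ we then have
\begin{equation}\label{eq:scales}
k^{-1/2}\leq s_*\leq s_t\leq4,\qquad s_{t+1}^2\geq\eta s_t.
\end{equation}
By induction, $s_t\leq\max\{s_*,\eta(4/\eta)^{2^{-t}}\}$ for $t<T$. Hence $s_{T-1}\leq\max\{s_*,2\eta\}\leq2L^3/\sqrt k$, and $s_T\leq2L^3\epsilon_{n,k}$.

For each $t\leq T$, tile $\mathbb R^{D^2}$ by half-open cubes of side $s_t$, with a vertex at $(-2,\ldots,-2)$. Let $c_t(x)$ be the centre of the cube containing $W_x$. Note that $c_t$ is constant when $s_t=4$. Likewise, let $\pi(x)$ be the cube containing $P_x$ in a tiling of side $1/(L\sqrt n)$. We apply these labels to words letter by letter, and write $v(u)=(W_{x_1},\ldots,W_{x_n})\in\mathbb R^{nD^2}$.

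\emph{Code words.} Let $\cA\subset\cX$ contain one letter for each value taken by $(c_T,\pi)$. The level sets of this map are cells, so by Eq.~\eqref{eq:doubling}
\[
\log|\cA|\geq\log\Gamma\!\left(Ds_T,\tfrac{D}{L\sqrt n}\right)\geq\log\Gamma_{n,k}-O(\log L).
\]
Each of the labels $c_1,\ldots,c_T,\pi$ takes $n^{O(1)}$ values on letters. So a word of labels has at most $2^n(n^{O(1)})^{n/L}=2^{O(n)}$ others within Hamming distance $n/L$. For each label, colour these words greedily with $2^{O(n)}$ colours, such that distinct words of equal colour differ in more than $n/L$ places.

Now classify the words $u\in\cA^n$ by the following data:
\begin{itemize}
\item the colours of $c_1(u),\ldots,c_T(u)$ and $\pi(u)$;
\item at each position $i$, the rank $r_i$ of $W_{x_i}$, the integer coordinates modulo $2$ of the cube of $W_{x_i}$ for each $t$, and those of $\pi(x_i)$ modulo $\lceil L^2\rceil+1$;
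\item the integers $R_t=\lfloor|v(u)-c_t(u)|_2^2\rfloor$ for $t<T$.
\end{itemize}
There are $2^{O(n\log L)}$ classes. The largest one is our code $\cC$, and it has the required size. At a given position, two code words with different $c_t$ have states at distance at least $s_t$, and two with different $\pi$ have supports at distance at least $L/\sqrt n$. Hence any $u\neq u'$ in $\cC$ fall into one of two cases.

(a) If $\pi(u)\neq\pi(u')$, then $\sum_i|P_{x_i}-P_{x_i'}|_2^2\geq L$.

(b) Otherwise $\sum_i|P_{x_i}-P_{x_i'}|_2^2\leq D^2/L^2$ and $c_T(u)\neq c_T(u')$. As $c_0$ is constant, there is a $t<T$ with $c_t(u)=c_t(u')$ and $c_{t+1}(u)\neq c_{t+1}(u')$. By Eq.~\eqref{eq:scales},
\begin{equation}\label{eq:far}
|v(u)-v(u')|_2^2\geq ns_{t+1}^2/L\geq L^2\sqrt n\,s_t.
\end{equation}

\emph{First test.} Let $u'$ be sent and let $u$ be the reference word. At each position with $r_i<D$, measure $(A_{r_i+1},\1-A_{r_i+1})$ projectively on the received system and $r_i\leq k$ reference systems. Reject if any outcome is antisymmetric. For equal ranks, $\Tr P_{x'}(\1-P_x)=\frac12|P_x-P_{x'}|_2^2$. So by Lemma \ref{lemma:support} the positions reject independently, with probabilities between
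\[
\frac{\gamma^D}{2D}|P_{x_i}-P_{x'_i}|_2^2\quad\text{and}\quad|P_{x_i}-P_{x'_i}|_2^2.
\]
If $u'=u$, the test is passed and the state is unchanged. In case (a) it is passed with probability at most $e^{-\gamma^DL/(2D)}$. In case (b), passing it moves the state by at most $D/L$ in trace distance, by Eq.~\eqref{eq:gentle}. It therefore suffices to analyse the second test on the undisturbed state, for $u'=u$ and in case (b).

\emph{Second test.} Fix an informationally complete measurement on $B$. Linear inversion turns its outcome into a bounded random vector in $\mathbb R^{D^2}$ whose mean is the measured state. Apply it to all systems. The received block gives a vector $Y'$ with mean $v(u')$. Averaging over the $k$ reference blocks gives an independent vector $Y$ with mean $v(u)$.

The receiver first finds $c_t(u)$ for all $t<T$. If $s_*=4$, these are constants. Otherwise $s_t\geq L/\sqrt k$, and by Hoeffding's inequality all coordinates of $Y-v(u)$ are smaller than $L/(2\sqrt k)$ in modulus, except with probability $ne^{-\Omega(L^2)}$. Each coordinate of $Y$ is then less than $s_t$ away from that of $c_t(u)$. The centres of the prescribed parity are spaced by $2s_t$, so rounding recovers $c_t(u)$.

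He accepts if $Z_t\geq R_t-L\sqrt n\,s_t$ for all $t<T$, where
\[
Z_t=\langle Y'-c_t(u),\,Y-c_t(u)\rangle.
\]
By the union bound we may analyse $Z_t$ with the true centres. Suppose that $c_t(u')=c_t(u)=c$, and abbreviate $v=v(u)$, $v'=v(u')$. Then
\[
\EE Z_t=\tfrac12\left(|v-c|_2^2+|v'-c|_2^2-|v-v'|_2^2\right).
\]
With $\xi=Y-v$ and $\xi'=Y'-v'$, position $i$ contributes
\[
\langle\xi_i',v_i-c_i\rangle+\langle v_i'-c_i,\xi_i\rangle+\langle\xi_i',\xi_i\rangle
\]
to $Z_t-\EE Z_t$. These contributions are independent, and $\EE|\xi_i'|_2^2=O(1)$, $\EE|\xi_i|_2^2=O(1/k)$. So the variance of $Z_t$ is $O(ns_t^2+n/k)=O(ns_t^2)$.

If $u'=u$, then $\EE Z_t\geq R_t$ for every $t$, and Chebyshev's inequality bounds the rejection probability by $O(T/L^2)$. In case (b), the level $t$ of Eq.~\eqref{eq:far} has
$\EE Z_t\leq R_t+1-\frac12L^2\sqrt n\,s_t$. Since $\sqrt n\,s_t\geq1$, that level is passed with probability $O(L^{-4})$.
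\end{proof}

No choice of words and no joint measurement does substantially better. To see this we use that nearby states with a common support can be prepared from nearby classical distributions, as in Matsumoto's reverse estimation \cite{Matsumoto}.

\begin{theorem}\label{thm:main}
Let $W$ be gapped. Uniformly in $k\geq r(W)$,
\[
\log\Ncp(n,k,\lambda_1,\lambda_2)=n\log\Gamma_{n,k}+O(n\log\log n).
\]
The upper bound holds for all $k\geq1$.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm:construction}. For the upper bound, partition $\cX$ into $\Gamma(\epsilon,\delta)$ cells, where
\[
\epsilon=\epsilon_{n,k}/L,\qquad\delta=1/(L\sqrt n)\leq\epsilon.
\]
A copy code of size $N$ has $M\geq N/\Gamma(\epsilon,\delta)^n$ words whose $i$-th letters share a cell, for every $i$. By Eq.~\eqref{eq:doubling}, it is enough to show $\ln M=O(n)$.

\emph{The received state.} In each cell fix an output $\omega$, with support projector $P$ of rank $r$. For $x$ in that cell,
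\[
\Tr W_x(\1-P)\leq|(P_x-P)P_x|_2^2\leq\delta^2.
\]
Let $\sigma_x=PW_xP/\Tr W_xP$ and $\sigma_u=\bigotimes_i\sigma_{x_i}$. By the triangle inequality, and by Eq.~\eqref{eq:gentle} for the product projector,
\begin{equation}\label{eq:compress}
|\sigma_x-\omega|_2\leq\delta^2+\epsilon\leq2\epsilon,\qquad\tfrac12\|W_u-\sigma_u\|_1\leq\tfrac1L.
\end{equation}
So the $M$ pairs $(\sigma_u,W_u^{\ox k})$ can be matched with advantage $g=\frac12(1-\lambda_1-\lambda_2)$. Note that we leave the reference as it is, because $k$ copies could detect the change.

If $r=1$, then $\sigma_x=\omega$. Otherwise let $G_1,\ldots,G_m$, $m=r^2-1$, be an orthonormal basis of the traceless Hermitian operators on the range of $P$, and expand $\sigma_x=\omega+\sum_\nu\theta_\nu G_\nu$. Because of the gap, $\tau_{\nu,\pm}=\omega\pm\gamma G_\nu$ are states, and $\sigma_x$ is their mixture with weights
\[
p_x(\nu,\pm)=\frac1{2m}\left(1\pm\frac{m\theta_\nu}\gamma\right),
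\]
which are positive for large $n$. By Eq.~\eqref{eq:pinsker}, $p_x$ has relative entropy at most $4m\epsilon^2/\gamma^2$ from the uniform distribution. Taking products, the first hypothesis of Lemma \ref{lemma:hybrid} holds with $a=O(n\epsilon^2)$.

If $k>n$, then $a=O(L^{-2})$. All $\sigma_u$ are then within trace distance $O(1/L)$ of each other, which forces $M=1$. So let $k\leq n$.

\emph{The reference.} Put $\omega'=(1-\epsilon^2)\omega+\epsilon^2\1/D$, and let $\widehat W_x$ be the pinching of $W_x$ by $(P,\1-P)$. As $\omega'$ commutes with $P$,
\[
S(W_x\|\omega')=S(\widehat W_x)-S(W_x)+S(\widehat W_x\|\omega').
\]
The entropy difference is at most the binary entropy of $\Tr W_x(\1-P)\leq\epsilon^2$, which is $O(\epsilon^2L)$. For the last term we apply Eq.~\eqref{eq:pinsker} and split the trace into two blocks. On the range of $P$, the operator $\widehat W_x-\omega'$ has norm $O(\epsilon)$ and $\omega'\geq\gamma/2$. On the complement it has norm $O(\epsilon^2)$ and $\omega'=\epsilon^2/D$. Both blocks contribute $O(\epsilon^2)$. Hence the second hypothesis holds with $b=O(nk\epsilon^2L)$, and Lemma \ref{lemma:hybrid} gives
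\[
\ln M=O(n^2k\epsilon^4L+1)=O(n).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:capacity}
Let $W$ be gapped, $k_n\geq r(W)$, and $\log k_n/\log n\to\kappa\in[0,1]$. Then
\[
\Ccp(W)=\liminf_{n\to\infty}\frac{\log\Gamma\left(n^{-(1+\kappa)/4},n^{-1/2}\right)}{\log n},
\]
and the same rate is optimal for all fixed errors. This value lies between $\frac{1+\kappa}4d$ and $\frac12d$. Moreover:
\begin{enumerate}
\item If all outputs have full rank, it is $\frac{1+\kappa}4d$.
\item If all outputs are normalized projectors, it is $\frac12d$.
\item Let $W(\cX)$ be a compact set with non-empty interior in a smooth $d$-dimensional manifold of states of equal rank, on which the map from states to supports has a differential of constant rank $d_0$. Then
\[
\Ccp(W)=\tfrac12d_0+\tfrac{1+\kappa}4(d-d_0).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The formula and the bounds follow from Theorem \ref{thm:main} and Eqs.~\eqref{eq:doubling} and \eqref{eq:dim}. In case 1 the condition on supports is void. In case 2 it implies the condition on states when $\delta\leq\epsilon<1$. In case 3, the rank theorem provides bi-Lipschitz charts in which the distance between supports is comparable to the distance in the first $d_0$ coordinates. Finitely many charts cover $W(\cX)$, and one is contained in it. So $\Gamma(\epsilon,\delta)$ is of order $\delta^{-d_0}\epsilon^{-(d-d_0)}$ for $\delta\leq\epsilon\leq1$.
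\end{proof}

At $\kappa=1$ we meet the upper bound of Eq.~\eqref{eq:known}. For a gapped channel, $n$ copies are therefore as good as knowing the message, and in case 1 with $d>0$ no smaller power of $n$ is enough.

The results apply to a quantum channel $\cN$ with product inputs from $\cX\subset\cS(A)$ whenever $W_\rho=\cN(\rho)$ is gapped. For example, the depolarizing channel $\rho\mapsto(1-p)\rho+p\1/D$ with $0<p<1$ and all mixed inputs has capacity $\frac{1+\kappa}4(D^2-1)$.

We can now also say exactly what the decoder of \cite{CDBW:quantum} achieves. Let $N_{\mathrm{typ}}(n,\lambda_1,\lambda_2)$ be the largest size of a DI code whose effects are typical projectors $\Pi^{w_j}_{u_j}$, with arbitrary widths. The \emph{varentropy} $V(\rho)$ is the variance of $-\log\rho$ in the state $\rho$.

\begin{theorem}\label{thm:typical}
If $W$ is gapped and $\inf_xV(W_x)>0$, then
\[
\log N_{\mathrm{typ}}(n,\lambda_1,\lambda_2)=n\log\Gamma_{n,1}+O(n\log\log n).
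\]
Thus typical projectors have the same capacity as any fixed number $k\geq r(W)$ of copies.
\end{theorem}
\begin{proof}
For the lower bound take the words of Theorem \ref{thm:construction} with $k=1$; their selection did not use $k\geq r(W)$. Here $s_t=4$ for all $t<T$. At the cost of a factor $O(n)$, keep only words whose entropies lie in one unit interval, and let $w=L$. In case (a),
\[
\Tr W_{u'}\Pi_u^w\leq\prod_i\Tr W_{x_i'}P_{x_i}\leq e^{-\gamma L/2}.
\]
In case (b), the Powers--St{\o}rmer inequality and Eq.~\eqref{eq:far} give
\begin{align*}
1-\tfrac12\|W_u-W_{u'}\|_1
&\leq\prod_i\left(1-\tfrac12\left|\sqrt{W_{x_i}}-\sqrt{W_{x'_i}}\right|_2^2\right)\\
&\leq e^{-|v(u)-v(u')|_2^2/8}\leq e^{-L^2\sqrt n/2}.
\end{align*}
By Lemma \ref{lemma:qHTL}, both errors tend to zero.

For the upper bound use the cells in the proof of Theorem \ref{thm:main} with $k=1$. If $N>(n\log D+1)\Gamma(\epsilon,\delta)^n$, then two messages have words $u,u'$ in the same cells and with entropies differing by at most $1$. Form $\sigma_{u'}$ as in Eq.~\eqref{eq:compress}, with $\omega=W_{x_i}$ at position $i$. The operator $PW_{x'}P$ has the spectrum of $\sqrt{W_{x'}}P\sqrt{W_{x'}}$, which is within $\delta^2$ of $W_{x'}$ in trace norm. So Fannes' inequality gives $|S(\sigma_{u'})-S(W_{u'})|=O(n\delta^2L)=o(1)$.

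In both states $W_u$ and $\sigma_{u'}$, the observable $-\log W_u$ is a sum of $n$ independent variables in $[0,\log(1/\gamma)]$. The two means differ by
\[
S(\sigma_{u'}\|W_u)+S(\sigma_{u'})-S(W_u)=O(n\epsilon^2+1)=o(\sqrt n).
\]
The variances are of order $n$ and differ by $O(n\epsilon)$. By the Berry--Esseen theorem, the two laws agree up to $o(1)$, uniformly over all intervals. With Eq.~\eqref{eq:compress} we get $\Tr(W_u-W_{u'})\Pi^w_u=o(1)$ uniformly in $w$, contradicting $\lambda_1+\lambda_2<1$.
\end{proof}

For such channels with outputs of full rank, the prefactor $\frac14$ in \cite{CDBW:quantum} is therefore exact for the decoder used there, and no sharper version of Lemma \ref{lemma:qHTL} can raise it.

\section{An example without a gap:\\the noiseless channel}\label{sec:example}
Let $\mathrm{id}_D$ be the cq-channel with $\cX=\cS(B)$ and $W_\rho=\rho$, so that every product of mixed states is a possible code word. Its dimension is $d=D^2-1$. Its ordinary DI capacity is $\frac12d$, by Eq.~\eqref{eq:known} and by Corollary \ref{cor:capacity} with $\kappa=1$ for a small ball of full-rank states. The channel is not gapped, and a converse must allow for eigenvalues that tend to zero with $n$ at different speeds.

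\begin{theorem}\label{thm:noiseless}
Let $r_D$ be the integer nearest to $2D/3$, and let $r_D\leq k_n\leq n^{o(1)}$. Then
\[
\Ccp(\mathrm{id}_D)=
\begin{cases}
\frac13(D^2-1)&\text{if }3\nmid D,\\[2pt]
\frac13(D^2-1)+\frac1{12}&\text{if }3\mid D.
\end{cases}
\]
This is the limit of $\log\Ncp/(n\log n)$ for all fixed errors, and it is attained with letters of rank $r_D$.
\end{theorem}
\begin{proof}
The stated value is the maximum, attained at $r_D$, of
\[
f(r)=r(D-r)+\frac{r^2-1}4=\frac{D^2}3-\frac14-\frac34\left(r-\frac{2D}3\right)^2
\]
over the integers $1\leq r\leq D$. The states of rank $r$ form a manifold of dimension $2r(D-r)+r^2-1$. On it, the support map is a submersion onto the Grassmannian, of dimension $2r(D-r)$. By Theorem \ref{thm:main} and the count in case 3 of Corollary \ref{cor:capacity}, a compact piece of this manifold gives codes whose rates converge to $f(r)$. It remains to prove the converse.

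\emph{Reduction to a covering problem.} Put
\[
t=\frac1{n(k+1)L},\qquad\epsilon=\frac{n^{-1/4}}{\sqrt{k+1}}.
\]
Given a copy code, replace every letter $\rho$ by $(1-t)\rho+t\1/D$. This changes the acceptance probabilities by at most $n(k+1)t=1/L$, and now all eigenvalues are at least $t/D$. For a state $\omega>0$ define a norm by
\[
[X]_\omega^2=\epsilon^{-2}\|X\|_\omega^2+\Tr X\omega^{-1}X\omega^{-1}.
\]
It has the properties
\begin{equation}\label{eq:local}
\pm X\leq[X]_\omega\,\omega,\qquad[X]_{\omega'}\leq2[X]_\omega\ \text{ if }\omega'\geq\tfrac12\omega.
\end{equation}
Suppose that $Q$ sets of the form $\{\rho:[\rho-\omega]_\omega\leq\frac12\}$ cover all states $\rho\geq t\1/D$. Words whose $i$-th letters lie in the same set, for every $i$, satisfy the hypotheses of Lemma \ref{lemma:quantum} with $a=n\epsilon^2=\sqrt n/(k+1)$. There are thus at most $2^{O(n)}$ of them, and $\log N\leq n\log Q+O(n)$. We will show that one can take $Q\leq n^{f(r_D)+o(1)}$.

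\emph{Counting by volume.} Sort the states into $L^{O(1)}$ classes $\cS_\ell$, where $1\geq\ell_1\geq\cdots\geq\ell_D\geq t/D$ are powers of two and the $p$-th largest eigenvalue lies in $(\ell_p/2,\ell_p]$. In one class, choose a maximal family of states $\omega$ for which the ellipsoids
\[
\cE_\omega=\{\omega+X:\Tr X=0,\ [X]_\omega\leq\tfrac18\}
\]
are disjoint. For any $\rho\in\cS_\ell$, the ellipsoid $\cE_\rho$ meets one of them, say $\cE_\omega$. By Eq.~\eqref{eq:local}, $\frac78\rho\leq\frac98\omega$, and then $[\rho-\omega]_\omega\leq\frac28+\frac18<\frac12$. So this family provides a cover of $\cS_\ell$.

In the eigenbasis of $\omega\in\cS_\ell$, the quantity $[X]_\omega^2$ is within constant factors of $\sum_{p,q}|X_{pq}|^2/h_{pq}^2$, where
\[
h_{pq}^{-2}=\epsilon^{-2}(\ell_p\ell_q)^{-1/2}+(\ell_p\ell_q)^{-1}.
\]
We use $X_{11}$ to fix the trace and note that $h_{11}\geq h_{pp}$. Then $\cE_\omega$ has volume at least a constant times $\prod_{p<q}h_{pq}^2\prod_{p\geq2}h_{pp}$.

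On the other hand, all points of these ellipsoids are states whose $p$-th eigenvalue is at most $2\ell_p$. The Hilbert--Schmidt volume induces on the eigenvalues $z_p$ a density proportional to $\prod_{p<q}(z_p-z_q)^2$ \cite{ZS}. So these states have total volume $O(\prod_{p<q}\ell_p^2\prod_{p\geq2}\ell_p)$. The family therefore has $O(G(\ell))$ members, where
\[
G(\ell)=\prod_{p<q}\frac{\ell_p^2}{h_{pq}^2}\ \prod_{p\geq2}\frac{\ell_p}{h_{pp}}.
\]

\emph{The worst spectrum.} Since $\ell_1\geq1/D$, setting $\ell_1=1$ changes $G$ by a bounded factor. Each $\ln h_{pq}^{-2}$ is the logarithm of a sum of exponentials of linear functions of $(\ln\ell_1,\ldots,\ln\ell_D)$. Hence $\ln G$ is convex in these variables. On the simplex
\[
0=\ln\ell_1\geq\cdots\geq\ln\ell_D\geq\ln(t/D)
\]
it is largest at a vertex. There, for some $1\leq r\leq D$, the first $r$ of the $\ell_p$ equal $1$ and the others equal $t/D=n^{-1+o(1)}$. As $\epsilon=n^{-1/4+o(1)}$, we have, up to factors $n^{o(1)}$ and for $p\leq q$,
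\[
\frac{\ell_p}{h_{pq}}=
\begin{cases}
n^{1/4}&\text{if }q\leq r,\\
n^{1/2}&\text{if }p\leq r<q,\\
1&\text{if }r<p.
\end{cases}
\]
Counted with multiplicity, the first case occurs $r^2-1$ times in $G$ and the second $2r(D-r)$ times. Thus $G=n^{f(r)+o(1)}$ at this vertex. Summing over the classes gives $Q\leq n^{f(r_D)+o(1)}$.
\end{proof}

Every cq-channel with output dimension $D$ is a restriction of $\mathrm{id}_D$, and the converse did not use $k_n\geq r_D$. So $f(r_D)$ bounds the capacity of all such channels, gapped or not, whenever $k_n=n^{o(1)}$.

\section{Conclusions and discussion}\label{sec:conclusions}
When the message of interest is given by copies of its output state, the Minkowski dimension no longer determines the DI capacity. For gapped channels and $k\geq r(W)$, it is replaced by a covering number with two scales. A change of support can be detected by a test which never fires on the correct state, and so costs only a bounded number of copies. A change inside the support has to be seen against the fluctuations of both the received state and the reference, and full resolution costs $n^{1-o(1)}$ copies. Under the assumptions of Theorem \ref{thm:typical}, the same two scales govern the entropy typical projectors. With a fixed number $k\geq D-1$ of copies, an arbitrarily small depolarization lowers the prefactor of the noiseless channel from about $\frac13$ to $\frac14$.

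Two cases are not settled here. The first is $k<r(W)$, where Theorem \ref{thm:main} gives only an upper bound. We do not know whether Lemma \ref{lemma:support} can be replaced by a measurement on fewer copies and many positions. The outputs $\frac12(\1-|\psi\rangle\!\langle\psi|)$ on a qutrit are a simple test case: the capacity is $2$ with two copies, and its value for one copy is open. The second is that of general channels without a gap, and of the noiseless channel with $0<\kappa<1$. There the speed at which eigenvalues vanish can matter, and Lemma \ref{lemma:quantum} suggests that the norm $\|\cdot\|_\omega$ will enter the answer.

\end{document}
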